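\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\spn}{sp}

\title{Recursive Confidence Regions Make a Worst-Case Controller Explore:\\ the Regret Exponent $2/3$ for Ergodic Models\\ with Separate Exponential-Family Noise Sources}
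\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{350pt}}
\hline\\[-.5em]
\textsc{Abstract}: &
Adaptive robust control solves a Bellman equation in which an adversary picks the parameter from a recursively updated confidence ellipsoid of squared radius $\kappa$. We study this control under the true parameter, when the actions determine what is observed. The models are uniformly ergodic, with bounded rewards and finitely many actions. Their noise comes from finitely many exponential families, each with its own parameter in a compact convex set. This includes finite Markov decision processes with unknown transition probabilities that are bounded below. We prove that the control explores, although it has no optimism and no forced exploration. If $\kappa=o(\log T)$, its expected regret over $T$ periods is at most $T^{2/3+o(1)}$ at every true parameter. The exponent is sharp: for every fixed $\kappa>0$ there is a three-state model in which the control takes a strictly dominated action for order $T^{2/3}$ periods. The condition on $\kappa$ is sharp too: the regret is sublinear in all models of the class if and only if $\kappa=o(\log T)$. For large $\kappa$, the worst case over rewards and parameters has exponent $1-\Theta(1/\kappa)$, the lower bound being for a Bernoulli source.\\[.5em]
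\textsc{Keywords}: & recursive confidence regions; adaptive robust control; closed-loop identification; regret; dual control; exponential families.\\
\textsc{MSC2020}: & 93E35, 90C40, 62F25, 62L12, 62M05.\\[.5em]
\hline
\end{tabular}}

\section{Introduction}

Consider a controller who runs a Markov system for $T$ periods, and who knows its law only up to a parameter in a given set $\boldsymbol\Theta$. The adaptive robust method of Bielecki, Chen, Cialenco, Cousin and Jeanblanc \cite{BCCCJ} treats this situation as a game. In every period an adversary, called nature, picks a parameter from the current confidence region. The next observation is drawn with that parameter, and the region is updated. If the update is recursive, the game is solved by a Bellman equation. This is the purpose for which Bielecki, Chen and Cialenco \cite{BCC} constructed recursive confidence regions.

The control obtained in this way is then applied to the real system, where there is no adversary and the parameter is a constant $\theta^*$. Does it learn to act as it would if $\theta^*$ were known? In \cite{BCC,BCCCJ} the observed noise does not depend on the control, so the regions shrink whatever the controller does. In many control problems, however, one learns about an action only by taking it. A controller who assumes the worst about an untried action seems to have no reason to try it.

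The difficulty is classical. Certainty equivalence can settle on a wrong model and a suboptimal control \cite{BV}. The usual remedies are forced exploration or a bias towards favorable parameters \cite{KB,BK}, and the latter gives logarithmic regret in finite irreducible models. The bias of the adaptive robust method has the opposite sign. The method has been developed in numerical, continuous time and nonparametric directions \cite{CL,BhC,BaC}, but we know of no result on its regret when the observations depend on the control.

The idea that dynamic programming can produce exploration by itself goes back to Feldbaum \cite{Fel}; see \cite{Lai} for the Bayes risk of finite horizon bandits. Among worst-case formulations, two are close to the present paper. Cohen and Treetanthiploet \cite{CT} prove an index theorem for bandits under nonlinear expectations, and illustrate numerically how exploration competes with aversion to uncertainty. Rantzer \cite{Ran} derives a minimax dual controller for linear systems with adversarial disturbances. These works solve their respective games. We ask instead how the solution of a game performs under a fixed true parameter. In \cite{SWZ} an online algorithm is designed to vary the balance between robustness and exploration over time. Here nothing is added to the Bellman equation.

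We work with uniformly ergodic models with bounded rewards. The noise is produced by finitely many sources, each an exponential family with its own parameter, and the state and the action determine which source is used. Let $\kappa$ be the squared radius of the confidence ellipsoid, so that $\kappa\sim2\log(1/\alpha)$ as the nominal significance level $\alpha$ tends to zero. Our results are the following.
\begin{itemize}
\item If $\kappa=o(\log T)$, then at every $\theta^*$ the expected regret of every adaptive robust control is at most $T^{2/3+o(1)}$. For all $\kappa$ it is at most $CT^{1-c/(1+\kappa)}$, uniformly in $\theta^*$ and in the reward function (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).
\item The exponent $2/3$ cannot be lowered at any fixed $\kappa>0$. In a three-state model the control takes a strictly dominated action for order $T^{2/3}$ periods, whatever it observes (Theorem~\ref{th:delay}).
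\item In a two-action model, with a suitable reward, the control never explores and has regret at least $cT^{1-C/\kappa}$. Consequently the regret is sublinear in all our models if and only if $\kappa=o(\log T)$, that is, $\alpha=T^{-o(1)}$ (Theorem~\ref{th:level} and Corollary~\ref{cor:level}).
\end{itemize}
Both the exploration and its slowness come from the recursion. Nature selects the parameter but not the noise. A lucky run can therefore push the unfavorable parameters out of the region, and the Bellman equation values this possibility. On the other hand, nature can move an estimate based on $n$ observations by order $n^{-1/2}$, which is worth order $Tn^{-1/2}$ to it. The controller may then postpone an experiment in order to keep nature from knowing in which direction to move. A delay of $n$ periods costs order $n$, and the two effects balance at $n=T^{2/3}$.

Section~\ref{sec:pre} describes the model and the control. Section~\ref{sec:est} gives the properties of the recursive estimator, both in the game and under the true parameter. Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:ex} presents examples, including the two lower bounds. The remaining proofs are in the Appendix.

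\section{Preliminaries}\label{sec:pre}

The state space $\sX$ and the noise space are standard Borel spaces, and the action set $\sA$ is finite. The space $\sX$ is divided into finitely many Borel sets, called \emph{regimes}. There is a finite set $\sI$ of \emph{sources}, and a known map $\iota$ of $\sX\times\sA$ onto $\sI$ that depends on the state only through its regime. Source $i$ has a density $q^i_{\theta_i}$ with $\theta_i\in\Theta_i$, and $\boldsymbol\Theta=\prod_i\Theta_i$.

At time $t$ the controller chooses $a_t$, and observes $Z_{t+1}$ drawn from the source $i_t=\iota(X_t,a_t)$. It receives $r_t=r(X_t,a_t,Z_{t+1})$, where $r$ is a known Borel function with values in $[0,1]$. The next state $X_{t+1}$ is drawn from a known kernel, given $(X_t,a_t,Z_{t+1})$. We write $\cF_t$ for the history at time $t$, including the choices made at that time. Two assumptions are in force throughout.

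\medskip
\noindent\textbf{Assumption E.} Each source is a minimal exponential family,
\[
q_\theta(z)=\exp\big(\theta\cdot\psi(z)-\Lambda(\theta)\big),
\]
with respect to a $\sigma$-finite measure. Its parameter set is a nonempty compact convex subset of the interior of the natural parameter space. A singleton is allowed, and represents a known law.

\medskip
\noindent\textbf{Assumption M.} There are $\ell\ge1$, $\epsilon>0$ and a probability measure $\nu$ charging every regime such that
$\bP(X_{t+\ell}\in\cdot\mid\cF_t)\ge\epsilon\nu(\cdot)$,
for every initial state and every adapted way of choosing the actions and the parameters in $\boldsymbol\Theta$.

\medskip
We omit the index $i$ when a single source is discussed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the objects in these assumptions, on $|\sA|$, and on the initial counts introduced below. They do not depend on $T$, $\kappa$, $\theta^*$ or $r$, and may change from line to line.

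Let $D(\theta,\theta')=\int q_\theta\log(q_\theta/q_{\theta'})$. Then
\begin{equation}\label{eq:llr}
\log\frac{q_{\theta'}(z)}{q_\theta(z)}=(\theta'-\theta)\cdot\big(\psi(z)-\nabla\Lambda(\theta)\big)-D(\theta,\theta').
\end{equation}
On $\Theta$ the eigenvalues of the Fisher information $\nabla^2\Lambda$ lie between two positive constants. Together with Pinsker's inequality this gives
\begin{equation}\label{eq:reg}
c|\theta-\theta'|^2\le D(\theta,\theta')\le C|\theta-\theta'|^2,\qquad \int|q_\theta-q_{\theta'}|\le C|\theta-\theta'|.
\end{equation}

The estimator of a source is a pair $(n,\hth)$, with $n\ge1$ and $\hth\in\Theta$. When the source produces $z$, the pair becomes $(n+1,\hth')$, where
\begin{equation}\label{eq:rec}
\hth'=\operatorname*{arg\,max}_{\theta\in\Theta}\big\{\log q_\theta(z)-nD(\hth,\theta)\big\}.
\end{equation}
If the constraint is inactive, then $\nabla\Lambda(\hth')=(n\nabla\Lambda(\hth)+\psi(z))/(n+1)$, which is the recursion of the maximum likelihood estimator. In dimension one, \eqref{eq:rec} is the projected running mean used in \cite[(4.2)]{BCCCJ}.

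The \emph{information state} is $\sigma=(n_i,\hth_i)_{i\in\sI}$. Its initial value is arbitrary, and $\sigma^{i,z}$ denotes its update when source $i$ produces $z$. Following \cite{BCC}, we take as confidence region the ellipsoid
\[
\cT(\sigma)=\Big\{\theta\in\boldsymbol\Theta:\ \sum_i n_i(\theta_i-\hth_i)^\top\nabla^2\Lambda_i(\hth_i)(\theta_i-\hth_i)\le\kappa\Big\},\qquad\kappa\ge0.
\]
Its projection $\cT_i(\sigma)$ on $\Theta_i$ depends only on $(n_i,\hth_i)$ and contains $\hth_i$. With the notation $k=\sqrt{1+\kappa}$,
\begin{equation}\label{eq:rad}
|\theta-\hth_i|\le C\min(1,k/\sqrt{n_i}),\qquad\theta\in\cT_i(\sigma).
\end{equation}

The adaptive robust Bellman equation, with $h$ periods to go, is $V_0=0$ and
\begin{equation}\label{eq:bell}
V_h(x,\sigma)=\max_{a\in\sA}Q_h(x,\sigma,a),\qquad
Q_h(x,\sigma,a)=\min_{\theta\in\cT_i(\sigma)}\bE_\theta\big[r(x,a,Z)+V_{h-1}(X',\sigma^{i,Z})\big],
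\end{equation}
where $i=\iota(x,a)$ and $X'$ is the next state. This is \cite[(3.20)]{BCCCJ}, written for running rewards and for noise whose law depends on the state and the action. By \eqref{eq:reg} the expectation is continuous in $\theta$. Hence all these functions are Borel, and Borel minimizers exist \cite[Theorem 18.19]{AB}.

\begin{definition}
An \emph{adaptive robust control} for the horizon $T$ takes at time $t$ a maximizer of $Q_{T-t}(X_t,\sigma_t,\cdot)$, selected as a Borel function of $(t,X_t,\sigma_t)$. Its \emph{regret} is
\[
R_T(\theta^*)=\sup_\pi\bE^\pi_{\theta^*}\sum_{t<T}r_t-\bE_{\theta^*}\sum_{t<T}r_t,
\]
where the supremum is over all controls, and both expectations use the constant parameter $\theta^*\in\boldsymbol\Theta$.
\end{definition}

A \emph{strategy of nature} is any adapted choice of a parameter in $\cT_{i_t}(\sigma_t)$. We write $\bQ$ for laws in the game, and $\bP_{\theta^*}$ for the true law. Backward induction gives two standard facts. An adaptive robust control earns at least $V_h$ in the last $h$ periods against every strategy of nature. When nature uses the minimizers in \eqref{eq:bell}, no control earns more than $V_h$. The same holds for $Q_h$ if the first action is prescribed.

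We shall also need the problem with a known parameter. Call a set $H\subset\sI$ \emph{complete} if in every regime some action uses a source in $H$.

\begin{proposition}\label{pr:acoe}
For each complete $H$ and each $\theta\in\boldsymbol\Theta$ there are $g_H(\theta)\in[0,1]$ and a Borel function $v_{H,\theta}$, with $|v_{H,\theta}|\le C$, such that
\[
\Delta_{H,\theta}(x,a):=g_H(\theta)+v_{H,\theta}(x)-\bE_\theta\big[r(x,a,Z)+v_{H,\theta}(X')\big]
\]
satisfies $\min\{\Delta_{H,\theta}(x,a):\iota(x,a)\in H\}=0$ for every $x$. The quantities $g_H(\theta)$, $v_{H,\theta}(x)$ and, for $\iota(x,a)\in H$, $\Delta_{H,\theta}(x,a)$ depend only on $(\theta_i)_{i\in H}$, and are $C$-Lipschitz in it. Moreover $g_H\le g:=g_\sI$, and the optimal expected reward over $T$ periods is at most $Tg(\theta)+C$.
\end{proposition}

Thus $g_H$ is the best long-run reward available from the sources in $H$. Let $\gamma(\theta^*)$ be the smallest positive value of $g(\theta^*)-g_H(\theta^*)$ over complete sets $H$, and let $\gamma(\theta^*)=1$ if there is none. Since $\sI$ is finite, $\gamma(\theta^*)>0$ for every $\theta^*$.

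\section{Recursive point estimators}\label{sec:est}

This section concerns one source. Its estimator starts from $(n,\hth_n)$, and $\hth_j$ is the estimate when the count equals $j$. The proofs are in Appendix~\ref{app:tech}. They rest on the following inequality, of a type familiar from online density estimation \cite{AW}.

\begin{proposition}\label{pr:three}
In the update \eqref{eq:rec} there is a function $\rho=\rho_{n,\hth}$ such that, for all $\theta\in\Theta$,
\begin{equation}\label{eq:three}
(n+1)D(\hth',\theta)\le nD(\hth,\theta)+\log\frac{q_{\hth}(z)}{q_\theta(z)}+\rho(z).
\end{equation}
It satisfies $0\le\rho\le C(1+|\psi|^2)/n$ and $\int q_{\hth}\,e^{\rho}\le1+C/n$.
\end{proposition}

The first consequence is that nature cannot move the estimate far. It holds also when the source is used only at some of the times and nature sees the whole history, and conditionally at any stopping time.

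\begin{proposition}\label{pr:stab}
Under every strategy of nature, for all $u>0$,
\[
\bQ\Big(\sup_{j\ge n}|\hth_j-\hth_n|>u\Big)\le\frac{Ck^2}{nu^2},\qquad
\bE_\bQ\sup_{j\ge n}|\hth_j-\hth_n|\le\frac{Ck}{\sqrt n}.
\]
\end{proposition}

Next fix $\theta^*\in\Theta$, and put $W_j=jD(\hth_j,\theta^*)$.

\begin{proposition}\label{pr:true}
If the observations are i.i.d.\ with density $q_{\theta^*}$, then for $j,m\ge n$ and $w\ge0$,
\[
\bE_{\theta^*}W_j\le(n/j)^cW_n+C,\qquad
\bP_{\theta^*}\Big(\max_{n\le j\le m}W_j\ge w\Big)\le m^Ce^{W_n-w}.
\]
\end{proposition}

The last result says that nature cannot keep the estimate from ending near $\theta^*$, even if $\theta^*$ is outside the current region.

\begin{proposition}\label{pr:steer}
There is a constant $C_1\ge1$ with the following property. Let $\bar w\ge k^2$, $\eta\in(0,1]$ and $m=\lceil C_1\bar w/\eta^2\rceil$, and suppose that $W_n\le\bar w$. If $n\ge m$, then $|\hth_n-\theta^*|\le\eta$. In all cases, under every strategy of nature,
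\[
\bQ\big(|\hth_j-\theta^*|\le\eta\ \text{ for all }j\ge\max(n,m)\big)\ \ge\ \eta^{Ck^2}\exp\big(-Ck\sqrt{\bar w}-W_n\1_{\{n<m\}}\big).
\]
\end{proposition}

\begin{remark}
It matters that $w$ in Proposition~\ref{pr:true} and $W_n$ in Proposition~\ref{pr:steer} both have coefficient one. Up to lower order factors, misleading data are no more likely in reality than a recovery from them is in the game. This is what gives the exponent $2/3$ for the \emph{expected} regret.
\end{remark}

\section{Regret of the adaptive robust control}\label{sec:main}

\begin{theorem}\label{th:main}
Let Assumptions E and M hold. There is a constant $C$ such that, for all $T\ge2$, $\kappa\ge0$, $\delta\in(0,1]$ and $\theta^*\in\boldsymbol\Theta$, every adaptive robust control satisfies
\[
R_T(\theta^*)\le\delta T\,\1_{\{\gamma(\theta^*)<\delta\}}+\delta^{-C(1+\kappa)}\,T^{2/3}\exp\Big(C\sqrt{(1+\kappa)\log T}\Big).
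\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions:
\begin{enumerate}
\item[(i)] if $\kappa=\kappa_T=o(\log T)$, then $R_T(\theta^*)\le T^{2/3+o(1)}$ for every $\theta^*$;
\item[(ii)] for all $T\ge2$ and $\kappa\ge0$, $\ \sup_{r,\theta^*}R_T(\theta^*)\le CT^{1-c/(1+\kappa)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) take $\delta=\gamma(\theta^*)$. For (ii) let $C\ge1$ be the constant of the theorem, and take $\delta=T^{-1/(12Ck^2)}$. If $12Ck\le\sqrt{\log T}$, the second term is at most $T^{5/6}\le\delta T$. Otherwise $\delta\ge e^{-12C}$, and the bound $R_T\le T$ suffices.
\end{proof}

The proof of the theorem has two parts. We first show that the control wastes little in the game. We then carry this over to the true law.

\subsection{A game of pure experimentation}

Put $N=\lceil T^{2/3}\rceil$. A source is \emph{settled} if its count is at least $N$, and $H(\sigma)$ is the set of settled sources. Such a threshold recalls the known states of \cite{KS}, but here it appears only in the analysis. Define
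\begin{equation}\label{eq:U}
U(\sigma)=\begin{cases}g(\hth),&H(\sigma)=\sI,\\[2pt]
\displaystyle\max_{i\notin H(\sigma)}\ \min_{\theta\in\cT_i(\sigma)}\bE_\theta U(\sigma^{i,Z}),&\text{otherwise.}\end{cases}
\end{equation}
This is the value of a game in which all sources are sampled until they are settled, in an order chosen by the controller. It lasts at most $|\sI|N$ steps. A settled source enters it only through the terminal payoff. Hence $U$ does not depend on the counts of the settled sources, and is $C$-Lipschitz in their estimates. For the same reason, and since $g\ge g_H$,
\begin{equation}\label{eq:Uge}
U(\sigma)\ge g_{H(\sigma)}(\hth)\quad\text{if $H(\sigma)$ is complete.}
\end{equation}

Write $H_t=H(\sigma_t)$, and from now on let $\hth_t$ be the vector of estimates at time $t$. For a game started at time $s$, let $\bar\sigma_t$ be obtained from $\sigma_t$ by stopping each estimator at the first time $\ge s$ at which its source is settled. Let $\bar\theta_t$ be the corresponding vector of estimates. By Proposition~\ref{pr:stab}, for all strategies of the two players,
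\begin{equation}\label{eq:Xi}
\bE_\bQ\,\Xi\le Ck/\sqrt N,\qquad\text{where }\ \Xi=\sup_t|\hth_t-\bar\theta_t|.
\end{equation}

\begin{lemma}\label{le:low}
If $H(\sigma)$ is complete and $h\le T$, then $V_h(x,\sigma)\ge hU(\sigma)-CkT^{2/3}$.
\end{lemma}

\begin{proof}
Start the clock at $0$. It suffices to find a control that earns this amount against any strategy of nature, which we extend arbitrarily beyond time $h$.

While some source is unsettled, let $i$ be a maximizer in \eqref{eq:U} at $\bar\sigma_t$. Use source $i$ if the current regime allows it, and use a settled source otherwise. In the second case $\bar\sigma_t$, and hence $i$, does not change. By Assumption M each wait has conditional expectation at most $C$. So the time $\tau$ at which all sources are settled has $\bE_\bQ\tau\le CN$. The process $U(\bar\sigma_t)$ is a bounded submartingale, so $\bE_\bQ g(\bar\theta_\tau)\ge U(\sigma)$.

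From time $\tau$ on, take actions with $\Delta_{\sI,\bar\theta_\tau}=0$. Nature's parameter is within $\Xi+Ck/\sqrt N$ of the corresponding component of $\bar\theta_\tau$. We use \eqref{eq:reg} and \eqref{eq:Xi}, and telescope $v_{\sI,\bar\theta_\tau}(X_t)$, to get
\[
\bE_\bQ\sum_{\tau\le t<h}r_t\ge\bE_\bQ\big[(h-\tau)^+g(\bar\theta_\tau)\big]-C-\frac{CkT}{\sqrt N}\ge hU(\sigma)-CkT^{2/3}.\qedhere
\]
\end{proof}

When $H_t$ is complete, define the \emph{waste}
\[
L_t=\big[U(\sigma_t)-g_{H_t}(\hth_t)\big]+\Delta_{H_t,\hth_t}(X_t,a_t)\1_{\{i_t\in H_t\}}.
\]
Both terms are nonnegative, and $L_t\le C$. The first is the value of the experiments not yet made. The second measures the misuse of the settled sources.

\begin{lemma}\label{le:waste}
Start an adaptive robust control at a time $s<T$, from any $(x,\sigma)$ with $H(\sigma)$ complete. There is a strategy of nature under which
$\bE_\bQ\sum_{s\le t<T}L_t\le CkT^{2/3}$.
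\end{lemma}

\begin{proof}
If $i_t$ is unsettled, let nature use the minimizer in \eqref{eq:U} for this source at $\bar\sigma_t$. If $i_t$ is settled, let it use the current estimate. Then $U(\bar\sigma_t)$ is a supermartingale. The control earns at least $V_{T-s}(x,\sigma)$, so Lemma~\ref{le:low} gives
\begin{equation}\label{eq:w1}
\bE_\bQ\sum_t r_t\ge(T-s)U(\sigma)-CkT^{2/3}\ge\bE_\bQ\sum_tU(\bar\sigma_t)-CkT^{2/3}.
\end{equation}
Put $v_t=v_{H_t,\bar\theta_t}$. This function changes only when $H_t$ does, hence at most $|\sI|$ times. We have
\[
\bE_\bQ\big[r_t+v_t(X_{t+1})-v_t(X_t)\mid\cF_t\big]\le g_{H_t}(\bar\theta_t)-\Delta_{H_t,\bar\theta_t}(X_t,a_t)\1_{\{i_t\in H_t\}}+C|\hth_t-\bar\theta_t|+C\1_{\{i_t\notin H_t\}}.
\]
There are at most $|\sI|N$ times with $i_t\notin H_t$. Summing and using \eqref{eq:Xi},
\begin{equation}\label{eq:w2}
\bE_\bQ\sum_tr_t\le\bE_\bQ\sum_t\big[g_{H_t}(\bar\theta_t)-\Delta_{H_t,\bar\theta_t}(X_t,a_t)\1_{\{i_t\in H_t\}}\big]+CkT^{2/3}.
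\end{equation}
Together, \eqref{eq:w1} and \eqref{eq:w2} give the claim with $\bar\sigma_t$ in place of $\sigma_t$. These two states differ only in settled sources, so the replacement changes $L_t$ by at most $C\Xi$. One more use of \eqref{eq:Xi} finishes the proof.
\end{proof}

\subsection{From the game to the true law}

Fix $\theta^*$ and $\delta$, and put
\[
F=\delta^{-k^2}\exp\big(k\sqrt{\log T}\big)\ge2.
\]
The second term in Theorem~\ref{th:main} is $F^CT^{2/3}$. We may assume that $k^2\le\log T$, since otherwise $F\ge T$. Constants, $k$, $e^{k^2}$, $\log T$ and $1/\delta$ are then all at most $F^C$.

Under $\bP_{\theta^*}$ we realize the observations of each source as the successive terms of an i.i.d.\ sequence, these sequences being independent. Let $W_{i,j}$ be the variable $W_j$ of Section~\ref{sec:est} for source $i$, and let $n_{i,t}$ be the count at time $t$. By Proposition~\ref{pr:true} there is $C_2\ge1$ such that, with $\bar w=C_2\log T$, the stopping time
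\[
\zeta=T\wedge\min\{t:\ W_{i,n_{i,t}}>\bar w\text{ for some }i\}
\]
satisfies $\bP_{\theta^*}(\zeta<T)\le1/T$. Let $\tau_0$ be the first time at which $H_t$ is complete, or $T$ if there is none. Once a regime has been visited $|\sA|N$ times, one of its actions uses a settled source. So Assumption M gives $\bE_{\theta^*}\tau_0\le CN$. Put $\tilde L_t=L_t\1_{\{\tau_0\le t<\zeta\}}$.

Nature is in general not allowed to play $\theta^*$, and over the whole horizon $\bQ$ and $\bP_{\theta^*}$ can be far apart. But Lemma~\ref{le:waste} holds from every state with $H(\sigma)$ complete, so the comparison can be restarted.

\begin{lemma}\label{le:transfer}
For every $s$, \ $\bE_{\theta^*}\big[\sum_{t\ge s}\tilde L_t\mid\cF_s\big]\le CkT^{2/3}\log^2T$.
\end{lemma}

\begin{proof}
We use the following consequence of the data processing inequality. If the relative entropy of $\bP$ with respect to $\bQ$ is at most $K$, then
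\begin{equation}\label{eq:ent}
\bP(E)\ge\tfrac12\quad\Longrightarrow\quad\bQ(E)\ge\tfrac14e^{-2K}.
\end{equation}
Let $d_t=\max\{D(\theta^*_{i_t},\theta):\theta\in\cT_{i_t}(\sigma_t)\}$. Always $d_t\le C$. For $t<\zeta$, \eqref{eq:reg} and \eqref{eq:rad} give $d_t\le C(\log T)/n_{i_t,t}$. Hence $\sum_{t<\zeta}d_t\le C\log^2T$.

Divide the interval $[\max(s,\tau_0),\zeta)$ into stages. A stage that begins at $u$ ends at the first $t>u$ such that
\[
\sum_{u\le l<t}d_l\ge1,\qquad\text{or}\qquad\sum_{u\le l<t}L_l\ge B,\qquad\text{or}\qquad t=\zeta.
\]
Call the stage \emph{costly} if the second condition holds at its end. Condition on the history at the beginning of a stage, and let $\bQ$ be the law given by Lemma~\ref{le:waste} from the current time and state. By the chain rule, the relative entropy of $\bP_{\theta^*}$ with respect to $\bQ$, up to the end of the stage, is at most $1+C$. By Markov's inequality the stage is costly with $\bQ$-probability at most $CkT^{2/3}/B$. So by \eqref{eq:ent}, if $B$ is a large enough constant times $kT^{2/3}$, the stage is costly with $\bP_{\theta^*}$-probability less than $1/2$.

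At most $1+C\log^2T$ stages are not costly. The conditional expectation of the number of all stages is therefore at most twice this number. Each stage has total waste at most $B+C$.
\end{proof}

It remains to compare the waste with the true loss $\Gamma_t=g(\theta^*)-g_{H_t}(\theta^*)$. Choose $C_3\ge1$ such that $|g_H(\theta)-g_H(\theta')|\le C_3\max_{i\in H}|\theta_i-\theta_i'|$ for all complete $H$. Put
\[
\eta=\delta/(4C_3),\qquad m=\lceil C_1\bar w/\eta^2\rceil\le F^C.
\]
We may assume that $m\le N$, since otherwise $F^C\ge T$. Define the nondecreasing adapted process
\[
M_t=\sum_{i\in\sI}\min\Big(\bar w,\ \max\big\{W_{i,j}:\ n_{i,0}\le j\le\min(n_{i,t},m)\big\}\Big),\qquad\max\emptyset=0.
\]

\begin{lemma}\label{le:option}
For $\tau_0\le t<\zeta$ we have $(\Gamma_t-\delta/2)^+\le F^Ce^{M_t}L_t$.
\end{lemma}

\begin{proof}
Play the game \eqref{eq:U} from $\sigma_t$. Let the controller settle the remaining sources one after another, and let nature use its minimizers. Then $U$ is a supermartingale. If $\theta^{\rm f}$ is the final vector of estimates, we get
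\[
L_t\ge U(\sigma_t)-g_{H_t}(\hth_t)\ge\bE_\bQ\big[g(\theta^{\rm f})-g_{H_t}(\theta^{\rm f})\big],
\]
because the components in $H_t$ do not move. The integrand is nonnegative. It is at least $\Gamma_t-\delta/2$ on the event $E$ that $|\theta^{\rm f}_i-\theta^*_i|\le\eta$ for all $i$.

Since $t<\zeta$ and $m\le N$, Proposition~\ref{pr:steer} shows that the settled sources already satisfy this condition. Applying it to the other sources in turn, each time conditionally on the past, gives $\bQ(E)\ge F^{-C}e^{-M_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We telescope as in \eqref{eq:w2}, now under $\bP_{\theta^*}$ and with the functions $v_{H_t,\theta^*}$. The one-step relation is then an identity. The times before $\tau_0$, the times with $i_t\notin H_t$, the changes of $H_t$ and the event $\{\zeta<T\}$ contribute at most $CN$ in expectation. By Proposition~\ref{pr:acoe},
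\[
R_T(\theta^*)\le CN+\bE_{\theta^*}\sum_{\tau_0\le t<\zeta}\big[\Gamma_t+\Delta_{H_t,\theta^*}(X_t,a_t)\1_{\{i_t\in H_t\}}\big].
\]
For $t<\zeta$ the settled estimates are within $C\sqrt{\bar w/N}$ of the truth. So the second term in the bracket is at most $L_t+C\sqrt{\bar w/N}$. For the first term,
\[
\Gamma_t\le\delta\1_{\{\gamma(\theta^*)<\delta\}}+2(\Gamma_t-\delta/2)^+,
\]
since $\Gamma_t$ is either zero or at least $\gamma(\theta^*)$. Lemma~\ref{le:option} now yields
\begin{equation}\label{eq:almost}
R_T(\theta^*)\le\delta T\1_{\{\gamma(\theta^*)<\delta\}}+F^CT^{2/3}+F^C\,\bE_{\theta^*}\sum_te^{M_t}\tilde L_t.
\end{equation}
We sum by parts, with the convention $e^{M_{-1}}=0$, and apply Lemma~\ref{le:transfer}:
\[
\bE_{\theta^*}\sum_te^{M_t}\tilde L_t=\bE_{\theta^*}\sum_s\big(e^{M_s}-e^{M_{s-1}}\big)\sum_{t\ge s}\tilde L_t\le F^CT^{2/3}\,\bE_{\theta^*}e^{M_T}.
\]
By the independence of the sequences and by Proposition~\ref{pr:true},
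\[
\bE_{\theta^*}e^{M_T}\le\prod_{i\in\sI}\Big(1+\int_0^{\bar w}e^w\,\bP_{\theta^*}\big(\max_{j\le m}W_{i,j}>w\big)\,dw\Big)\le\big(1+Cm^C\bar w\big)^{|\sI|}\le F^C.
\]
Substitution in \eqref{eq:almost} completes the proof.
\end{proof}

\begin{remark}
The shape of the regions played no role. Apart from compactness and measurability, we used only that $\cT_i$ depends on $(n_i,\hth_i)$ alone, contains $\hth_i$, and satisfies \eqref{eq:rad}. So the theorem also covers relative entropy balls, and ellipsoids in the mean parameter. The proof does use that different sources have separate parameters. We make no claim for estimators that pool information across different sources, or for models without Assumption M.
\end{remark}

\section{Examples}\label{sec:ex}

We first give some models to which Theorem~\ref{th:main} applies, and then the two examples that show its sharpness.

\begin{example}
Let $\sX$ be finite, let every state be a regime, and let every pair $(x,a)$ be a source whose output is the next state. Suppose that nothing is known about the transition probabilities, except that they are at least $\varepsilon>0$. Their logarithms are concave in the natural parameter, so the parameter sets are convex. Assumptions E and M hold, with $\ell=1$.
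\end{example}

\begin{example}
Let $X_{t+1}=f(X_t,a_t)+Z_{t+1}$ on $\mathbb R$, with $f$ known, bounded and Borel. Under action $a$ the noise is Gaussian, with unknown mean and variance in a compact rectangle of $\mathbb R\times(0,\infty)$. Such a rectangle is a trapezoid in the natural parameter. Assumptions E and M hold with one regime, $\sI=\sA$ and $\ell=1$. Without the dependence on $a$, this is the i.i.d.\ Gaussian noise model of \cite{BCC,BCCCJ}.
\end{example}

In the rest of the section the unknown sources are Bernoulli, with success probability in $[\frac14,\frac34]$. We use this probability as the parameter. The update \eqref{eq:rec} is then $\hat p+(z-\hat p)/(n+1)$, clipped to $[\frac14,\frac34]$. On this interval the logit is $\frac{16}3$-Lipschitz, and $\Lambda''\le\frac14$. Hence
\begin{equation}\label{eq:inner}
\big\{p\in[\tfrac14,\tfrac34]:\ |p-\hat p|\le\beta/\sqrt n\big\}\subset\cT_i(\sigma),\qquad\beta=\tfrac38\sqrt\kappa.
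\end{equation}

\subsection{The exponent $2/3$ is attained}

In this subsection $\kappa>0$ is fixed, and constants may depend on it. For an estimator in state $s=(n,p)$, let $s^0$ and $s^1$ be its two successors. If the source is sampled forever, the estimate converges under every strategy of nature, by Proposition~\ref{pr:stab}. Let $u^-(s)$ and $u^+(s)$ be the infimum and the supremum of the expected limit over these strategies. Then
\begin{equation}\label{eq:u}
|u^\pm(s)-p|\le\frac C{\sqrt n},\qquad u^-(s)=\min_{p'}\big[p'u^-(s^1)+(1-p')u^-(s^0)\big],
\end{equation}
where $p'$ ranges over the confidence interval. The function $u^+$ satisfies the same equation with a maximum. So $u^-$ is a submartingale and $u^+$ is a supermartingale under every strategy of nature. Each is a martingale when nature uses the corresponding optimizer.

\begin{lemma}\label{le:lever}
For every $s=(n,p)$ we have $u^+(s)-u^-(s)\ge c/\sqrt n$.
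\end{lemma}

The proof is in Appendix~\ref{app:tech}. Along a run of successes $u^-$ tends to $\frac34$, and along a run of failures it tends to $\frac14$. By \eqref{eq:u} there is therefore a state $s_B$ with $u^-(s_B^0)\ne u^-(s_B^1)$. We fix such a state and put $b=u^-(s_B)$.

\begin{example}\label{ex:delay}
The states are $*,0,1$, with regimes $\{*\}$ and $\{0,1\}$, and $X_0=*$. The actions are \emph{wait} and \emph{play}. There are two Bernoulli sources $A$ and $B$, whose estimators start from $(1,\frac12)$ and $s_B$, and one known source.
\begin{itemize}
\item In state $*$ both actions use $A$ and give reward $0$. The next state is $Z$ or $*$, according to an independent fair coin.
\item In state $x\in\{0,1\}$, waiting uses the known source and gives $0$. Playing uses $B$ and gives
\[
\tfrac12+\tfrac14(1+x)(Z-b)\in[\tfrac18,\tfrac78].
\]
After either action the next state is $*$.
\end{itemize}
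Assumption M holds with $\ell=2$. The actions do not affect the state, and in states $0$ and $1$ playing pays more than waiting for every outcome.
\end{example}

\begin{theorem}\label{th:delay}
Fix $\kappa>0$. In Example~\ref{ex:delay} there is $c>0$ such that, for all large $T$, every adaptive robust control waits at every visit to $\{0,1\}$ before time $cT^{2/3}$, whatever the observations. Consequently
\[
\liminf_{T\to\infty}\ T^{-2/3}\inf_{\theta^*}R_T(\theta^*)>0.
\]
\end{theorem}

\begin{proof}
Suppose that the state is in $\{0,1\}$, that $h$ periods remain, that $B$ is still in state $s_B$, and that $A$ is in a state $s_A$ with count $n$. We show that waiting is the only maximizer if $n\le c_0h^{2/3}$. Since $n\le t+1$ at time $t$, this proves the first claim by induction on $t$. The second claim follows, because each wait loses at least $\frac18$, and the expected fraction of time spent in $\{0,1\}$ tends to $\frac13$.

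Restart the clock at $0$, and let $J=\{1\le t<h:X_t\ne*\}$. This set is determined by the coins, does not contain $1$, and has $\bE|J|\ge h/5$ for large $h$. The coins are independent of the randomness driving the sources, so we may condition on all of them.

Let $Y_t$ be the value of $u^--b$ at the state of $B$ at time $t$, and put
\[
G_t=\tfrac12+\tfrac14(1+X_t)Y_t\ge\tfrac14,\qquad t\in J.
\]
By \eqref{eq:rad} and \eqref{eq:u}, the mean reward of playing at $t\in J$ differs from $G_t$ by at most $Cn_{B,t}^{-1/2}$. Summed over the times of play, these errors are at most $C\sqrt h$. If $t\in J$, then source $A$ was used at time $t-1$, with some parameter $p_{t-1}$ chosen by nature. Hence
\begin{equation}\label{eq:G}
\bE_\bQ[G_t\mid\cF_{t-1}]=\tfrac12+\tfrac14(1+p_{t-1})Y_{t-1}.
\end{equation}

\emph{The value of playing.} Suppose that the controller plays at time $0$. Let nature always use the optimizer of $u^-$ for $B$. For $A$, let it use the optimizer of $u^-$ if $Y_1>0$, and that of $u^+$ otherwise. For $t\ge1$ let $S_t$ be the corresponding function, $u^-$ or $u^+$, at the state of $A$. From time $1$ on, $Y$ and $S$ are martingales, and they never move in the same step. So $(1+S_t)Y_t$ is a martingale, whatever the controller does. We have $\bE_\bQ Y_1=0$, and $\bE_\bQ Y_1^+$ is a positive constant by the choice of $s_B$. Lemma~\ref{le:lever} gives
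\[
\bE_\bQ[(1+S_t)Y_t]=\bE_\bQ[S_1Y_1]=-\big(u^+(s_A)-u^-(s_A)\big)\bE_\bQ Y_1^+\le-c/\sqrt n.
\]
Replacing $p_{t-1}$ by $S_{t-1}$ in \eqref{eq:G} causes a total error of at most $C\sqrt h$. Waiting at $t\in J$ pays $0\le G_t$. Therefore
\[
Q_h(\text{play})\le\big(\tfrac12-c/\sqrt n\big)\bE|J|+C\sqrt h.
\]

\emph{The value of waiting.} Let the controller wait up to time $M=\lceil h^{2/3}\rceil$ and play afterwards, and let nature use any strategy. At time $M$ the count of $A$ is at least $M/2$. Let $\hat p$ be its estimate at that time. Since $Y_M=0$ and $Y$ is a submartingale, $\bE_\bQ[(1+\hat p)Y_{t-1}]\ge0$ for $t>M$. For such $t\in J$, \eqref{eq:rad} and Proposition~\ref{pr:stab} give $\bE_\bQ|p_{t-1}-\hat p|\le C/\sqrt M$. So by \eqref{eq:G},
\[
Q_h(\text{wait})\ge\tfrac12\bE|J|-CM-Ch/\sqrt M-C\sqrt h\ge\tfrac12\bE|J|-Ch^{2/3}.
\]
Waiting is thus strictly better as soon as $ch/\sqrt n>Ch^{2/3}$, which is what we had to show.
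\end{proof}

\subsection{The confidence level}

\begin{example}\label{ex:safe}
There is one state, and there are two actions. The \emph{safe} action uses a known source and pays $\frac34-\delta$. The \emph{risky} action uses a Bernoulli source with initial count $1$, and pays its outcome.
\end{example}

\begin{remark}
Take $\delta=\frac14$ and an initial estimate below $\frac12$. Certainty equivalence never takes the risky action. Neither does a controller who solves in each period the robust problem with the current region held fixed. Both have linear regret when $p^*>\frac12$. So it is essential in Theorem~\ref{th:main} that \eqref{eq:bell} anticipates the updates of the region.
\end{remark}

\begin{theorem}\label{th:level}
There is an absolute constant $\delta_0>0$ with the following property. Let $\kappa\ge8$, $T\ge2$ and $0<\delta\le\delta_0T^{-214/\kappa}$. Then in Example~\ref{ex:safe} no adaptive robust control ever takes the risky action. Its regret at $p^*=\frac34$ equals $\delta T$.
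\end{theorem}

\begin{proof}
Here $\beta\ge1$. At count $j$ let nature play $p_j=\max(\hat p_j-\beta/\sqrt j,\frac14)$, which \eqref{eq:inner} allows. Indexed by the count, the estimates form a Markov chain that does not depend on the control. We claim that
\begin{equation}\label{eq:rare}
\bQ\big(p_j>\tfrac34-\delta\text{ for some }j\le T\big)\le1/T.
\end{equation}
Since $p_1=\frac14$, the first risky action loses $\frac12-\delta$ relative to the safe one. By \eqref{eq:rare}, all later ones together gain at most $\delta$ in expectation. For $\delta<\frac14$ the safe action is then the only maximizer, for every number $h\le T$ of remaining periods. So it suffices to prove \eqref{eq:rare}.

Let $\delta_0\le\frac1{16}$. Put $y_l=\frac34-\hat p_l\ge0$, $n_0=\lceil\beta^2/\delta\rceil\ge16$ and $n_1=\beta^2/\delta^2$. Let $\xi_l$ be the outcome drawn at count $l$, minus $p_l$. Define
\[
\lambda_l=\beta\sqrt{\min(l,n_1)},\qquad\mu_l=\frac{\lambda_l}{l+1}\le\frac\beta{\sqrt l}.
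\]
Suppose that $p_j>\frac34-\delta$. Then $y_j<\delta$ and $j>n_1\ge n_0$. Let $i\ge n_0$ be the smallest index such that $y_l\le\frac14$ for all $l\in[i,j]$. For these $l$ we have $p_l=\hat p_l-\beta/\sqrt l$, and the update is not clipped at $\frac14$. Hence $y_{l+1}\ge y_l-(\xi_l-\beta/\sqrt l)/(l+1)$, and so
\[
\lambda_{l+1}y_{l+1}\ge\lambda_ly_l-\mu_l\xi_l+\mu_l^2.
\]
Summing, and using $\lambda_jy_j\le\beta^2$, we obtain
\begin{equation}\label{eq:sum}
\sum_{l=i}^{j-1}\big(\mu_l\xi_l-\tfrac12\mu_l^2\big)\ge\lambda_iy_i+\tfrac12\sum_{l=i}^{j-1}\mu_l^2-\beta^2.
\end{equation}
If $i>n_0$, then $y_{i-1}>\frac14$, so $y_i\ge\frac18$ and $\lambda_iy_i\ge\beta^2/(8\sqrt\delta)$. If $i=n_0$, then
\[
\sum_{l=i}^{j-1}\mu_l^2\ge\sum_{n_0\le l\le n_1}\frac{\beta^2}{4l}\ge\frac{\beta^2}4\log\frac1{2\delta}.
\]
In both cases the right side of \eqref{eq:sum} is at least $\frac1{10}\beta^2\log(1/\delta)$, provided $\delta_0$ is small enough. For fixed $i$ and $j$, the exponential of the left side has expectation at most $1$, by Hoeffding's lemma. A union bound over $i,j\le T$ bounds the probability in \eqref{eq:rare} by $T^2\delta^{\beta^2/10}$. This is at most $1/T$, because $30/\beta^2\le214/\kappa$.
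\end{proof}

Thus the order $1/\kappa$ in the exponent of Corollary~\ref{cor:main}(ii) cannot be improved. We also obtain the exact range of confidence levels at which the method learns.

\begin{corollary}\label{cor:level}
Let $\kappa=\kappa_T$ depend on the horizon. The adaptive robust controls have $R_T(\theta^*)=o(T)$, in every model satisfying Assumptions E and M and at every $\theta^*$, if and only if $\kappa_T=o(\log T)$.
\end{corollary}

\begin{proof}
Sufficiency is Corollary~\ref{cor:main}(i). If $\kappa_T\ge a\log T$ along a subsequence, for some $a>0$, apply Theorem~\ref{th:level} with the fixed value $\delta=\delta_0e^{-214/a}$.
\end{proof}

\appendix
\section{Appendix}

\subsection{The average reward problem}

\textbf{Proof of Proposition~\ref{pr:acoe}.}
This is the usual span contraction argument; see \cite{HL}. On bounded Borel functions put $\spn v=\sup v-\inf v$ and
\[
B_\theta v(x)=\max_{a:\,\iota(x,a)\in H}\bE_\theta\big[r(x,a,Z)+v(X')\big].
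\]
Use the control that is optimal for $B_\theta^\ell u$ in both problems. Assumption M then gives
\[
B^\ell_\theta u-B^\ell_\theta v\le\epsilon\int(u-v)\,d\nu+(1-\epsilon)\sup(u-v).
\]
The same holds with $u$ and $v$ exchanged. So $B_\theta^\ell$ contracts the span by the factor $1-\epsilon$, and $B_\theta$ does not increase it. Hence $B_\theta$ has a unique fixed point modulo constants, say $B_\theta v_\theta=v_\theta+g_H(\theta)$ with $\int v_\theta\,d\nu=0$. Moreover
\[
\spn(v_\theta-u)\le(\ell/\epsilon)\spn(B_\theta u-u)\quad\text{for every }u.
\]
The choice $u=0$ shows that $v_\theta$ is bounded. By \eqref{eq:reg}, $|B_\theta v_{\theta'}-B_{\theta'}v_{\theta'}|\le C\max_{i\in H}|\theta_i-\theta'_i|$. So the choice $u=v_{\theta'}$ shows that $v_\theta$ is Lipschitz in $\theta$, and then so are $g_H$ and $\Delta_{H,\theta}$. Finally, $B_\theta^T0$ is the optimal reward over $T$ periods using the sources in $H$, and it differs from $Tg_H(\theta)$ by at most $\spn v_\theta$. This gives the remaining claims. \hfill$\Box$

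\subsection{Technical supplement}\label{app:tech}

\textbf{Proof of Proposition~\ref{pr:three}.}
Let $\Phi(\theta)=\log q_\theta(z)-nD(\hth,\theta)$. This is an affine function of $\theta$, minus $(n+1)\Lambda(\theta)$. At its maximizer $\hth'$ over the convex set $\Theta$, the first order condition gives
\[
\Phi(\hth')-\Phi(\theta)\ge(n+1)\big[\Lambda(\theta)-\Lambda(\hth')-(\theta-\hth')\cdot\nabla\Lambda(\hth')\big]=(n+1)D(\hth',\theta).
\]
This is \eqref{eq:three} with $\rho=\Phi(\hth')-\Phi(\hth)\ge0$. By \eqref{eq:llr} and \eqref{eq:reg},
\[
\rho=(\hth'-\hth)\cdot\big(\psi-\nabla\Lambda(\hth)\big)-(n+1)D(\hth,\hth')\le C(1+|\psi|^2)/n.
\]
Also $q_{\hth}e^\rho\le\bar q:=\max_{\theta\in\Theta}q_\theta$. Cover $\Theta$ by finitely many cubes in the interior of the natural parameter space. By convexity of $\theta\mapsto e^{\theta\cdot\psi}$, the function $\bar q$ is at most a constant times the sum of the densities at their vertices. So $\int(1+|\psi|^2)\bar q<\infty$. Since $e^\rho\le1+\rho e^\rho$, we get $\int q_{\hth}e^\rho\le1+\int\rho\,\bar q\le1+C/n$. \hfill$\Box$

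\bigskip\noindent
\textbf{Proof of Proposition~\ref{pr:stab}.}
Put $K_j=D(\hth_j,\hth_n)$. By \eqref{eq:three} and \eqref{eq:llr},
\[
K_{j+1}\le K_j+\frac{(\hth_j-\hth_n)\cdot(\psi(Z)-\nabla\Lambda(\hth_j))+\rho(Z)}{j+1}.
\]
The conditional mean of $\psi(Z)$ is $\nabla\Lambda$ at nature's parameter. So by \eqref{eq:reg} and \eqref{eq:rad}, the conditional mean of $K_{j+1}$ is at most $K_j+Ck\sqrt{K_j}\,j^{-3/2}+Cj^{-2}$. Put $K_j'=K_j+k^2/n$. Since $2k\sqrt{K_j}\le\sqrt n\,K_j'$ and $j^{-1/2}\le\sqrt n\,K_j'$, the conditional mean of $K'_{j+1}$ is at most $(1+C\sqrt n\,j^{-3/2})K_j'$.

The product of these factors over $j\ge n$ is at most a constant. Dividing $K'$ by the partial products gives a nonnegative supermartingale, which stays constant while the source is not used. The maximal inequality gives $\bQ(\sup_jK_j\ge y)\le Ck^2/(ny)$. With \eqref{eq:reg} this is the first claim. The second follows by integration in $u$. \hfill$\Box$

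\bigskip\noindent
\textbf{Proof of Proposition~\ref{pr:true}.}
Take $\theta=\theta^*$ in \eqref{eq:three}. The logarithm has conditional mean $-D(\theta^*,\hth_j)\le-cW_j/j$, where we may take $c\le1$. Thus
\[
\bE_{\theta^*}W_{j+1}\le(1-c/j)\bE_{\theta^*}W_j+C/j,
\]
and iteration gives the first claim. Exponentiating \eqref{eq:three}, we see that the conditional mean of $e^{W_{j+1}}$ is at most
\[
e^{W_j}\int q_{\hth_j}e^\rho\le e^{W_j}(1+1/j)^C.
\]
So $j^{-C}e^{W_j}$ is a supermartingale, and the maximal inequality gives the second claim. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Proposition~\ref{pr:steer}.}
For $C_1$ large, Proposition~\ref{pr:stab} shows that an estimate with count at least $m$ never moves by more than $\eta/2$, with conditional probability at least $\frac12$. If $n\ge m$,\ then also $|\hth_n-\theta^*|^2\le C\bar w/m\le\eta^2/4$, and the proof is finished.

Let $n<m$. It suffices to bound from below the $\bQ$-probability of $E=\{|\hth_m-\theta^*|\le\eta/2\}$. By Proposition~\ref{pr:true}, $\bP_{\theta^*}(E)\ge\frac34$ for $C_1$ large. Regard nature's choice $\theta_j$ at count $j$ as a function of the preceding observations, and let $Z_{j+1}$ be the observation drawn at that count. All sums below are over $n\le j<m$. Summing \eqref{eq:three} with $\theta=\theta^*$, and using $W_m\ge0$, we get
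\begin{equation}\label{eq:dens}
\log\frac{d\bQ}{d\bP_{\theta^*}}=\sum_j\log\frac{q_{\theta_j}}{q_{\theta^*}}(Z_{j+1})\ge-W_n-\Sigma,\qquad
\Sigma:=\sum_j\rho_{j,\hth_j}(Z_{j+1})+\Big|\sum_j\log\frac{q_{\theta_j}}{q_{\hth_j}}(Z_{j+1})\Big|.
\end{equation}

Put $\epsilon_j=\min(1,k/\sqrt j)$. Then $\epsilon_j\ge1/\sqrt j$, and
\[
\Omega:=1+\sum_j\epsilon_j^2\le Ck^2\big(1+\log(m/k^2)\big)\le Ck\sqrt{\bar w}+Ck^2\log(1/\eta),
\]
where we used $\bar w\ge k^2$. The first sum in $\Sigma$ has $\bP_{\theta^*}$-expectation at most $C\sum_j1/j\le C\Omega$. For the second, let $u_j=\theta_j-\hth_j$, so that $|u_j|\le C\epsilon_j$. By \eqref{eq:llr} its $j$th term equals
\[
u_j\cdot\big(\psi(Z_{j+1})-\nabla\Lambda(\theta^*)\big)+u_j\cdot\big(\nabla\Lambda(\theta^*)-\nabla\Lambda(\hth_j)\big)-D(\hth_j,\theta_j).
\]
The first summands are martingale differences, and their sum has $L^2$ norm at most $C\sqrt\Omega$. The third summands add up to at most $C\Omega$ in absolute value. By Proposition~\ref{pr:true}, the expected absolute values of the second summands add up to at most
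\[
C\sum_j\frac{\epsilon_j}{\sqrt j}\Big((n/j)^{c/2}\sqrt{\bar w}+1\Big)\le Ck\sqrt{\bar w}+C\Omega.
\]
By Markov's inequality, $\Sigma\le Ck\sqrt{\bar w}+Ck^2\log(1/\eta)$ with $\bP_{\theta^*}$-probability at least $\frac34$. This event meets $E$ in a set of $\bP_{\theta^*}$-probability at least $\frac12$. Integrating the density in \eqref{eq:dens} over that set gives the required bound on $\bQ(E)$. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Lemma~\ref{le:lever}.}
Let $R\ge2\beta+2$ be a large constant. Call a state $(n,p)$ \emph{interior} if $p$ is at distance at least $R/\sqrt n$ from $\frac14$ and from $\frac34$.

Suppose first that $s=(n,p)$ is interior. Let nature play $\hat p_j+\beta/\sqrt j$ until the first count $\tau$ with $|\hat p_\tau-p|>R/(2\sqrt n)$. By \eqref{eq:inner} this is allowed, and no clipping occurs up to $\tau$. Proposition~\ref{pr:stab} gives $\bQ(\tau<\infty)\le C/R^2$. It also shows that, whatever nature does after $\tau$, the expected further movement is at most $C/\sqrt n$. Therefore, for $R$ large enough,
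\[
u^+(s)\ge p+\bQ(\tau=\infty)\sum_{j\ge n}\frac\beta{\sqrt j\,(j+1)}-\frac C{R^2\sqrt n}\ge p+\frac\beta{2\sqrt n}.
\]
Symmetrically, $u^-(s)\le p-\beta/(2\sqrt n)$.

Now let $s$ be arbitrary. Choose $p^\circ\in[\frac14,\frac34]$ within $1/(4\sqrt n)$ of $p$, and at distance at least $1/(4\sqrt n)$ from both endpoints. Under i.i.d.\ sampling with parameter $p^\circ$, Proposition~\ref{pr:true} gives $\bE|\hat p_j-p^\circ|^2\le C/j$ for $j\ge n$. So for a large constant integer $K$, the state at count $Kn$ is interior with probability at least $\frac12$.

Let $\bQ$ be the law under which nature always plays the current estimate. Up to count $Kn$, the relative entropy of the i.i.d.\ law with respect to $\bQ$ is at most $\sum_{n\le j<Kn}C/j\le C(1+\log K)$. By \eqref{eq:ent}, the state at count $Kn$ is interior with $\bQ$-probability at least $c$. Since $u^+-u^-$ is a nonnegative $\bQ$-supermartingale, $u^+(s)-u^-(s)\ge c\beta/\sqrt{Kn}$. \hfill$\Box$

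{\small
\begin{thebibliography}{BCC+19}

\bibitem[AB06]{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Springer, third edition, 2006.

\bibitem[AW01]{AW} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[BaC23]{BaC} E.~Bayraktar and T.~Chen. Nonparametric adaptive robust control under model uncertainty. \emph{SIAM J. Control Optim.}, 61, 2023.

\bibitem[BhC21]{BhC} T.~Bhudisaksang and \'A.~Cartea. Adaptive robust control in continuous time. \emph{SIAM J. Control Optim.}, 59, 2021.

\bibitem[BCC17]{BCC} T.~R. Bielecki, T.~Chen, and I.~Cialenco. Recursive construction of confidence regions. \emph{Electron. J. Stat.}, 11, 2017.

\bibitem[BCC+19]{BCCCJ} T.~R. Bielecki, T.~Chen, I.~Cialenco, A.~Cousin, and M.~Jeanblanc. Adaptive robust control under model uncertainty. \emph{SIAM J. Control Optim.}, 57, 2019. Equation numbers refer to arXiv:1706.02227.

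\bibitem[BV79]{BV} V.~Borkar and P.~Varaiya. Adaptive control of Markov chains, I: Finite parameter set. \emph{IEEE Trans. Automat. Control}, 24, 1979.

\bibitem[BK97]{BK} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for Markov decision processes. \emph{Math. Oper. Res.}, 22, 1997.

\bibitem[CL21]{CL} T.~Chen and M.~Ludkovski. A machine learning approach to adaptive robust utility maximization and hedging. \emph{SIAM J. Financial Math.}, 12, 2021.

\bibitem[CT22]{CT} S.~N. Cohen and T.~Treetanthiploet. Gittins' theorem under uncertainty. \emph{Electron. J. Probab.}, 27, 2022.

\bibitem[Fel60]{Fel} A.~A. Feldbaum. Dual control theory. I. \emph{Avtomat. i Telemekh.}, 21, 1960.

\bibitem[HL89]{HL} O.~Hern\'andez-Lerma. \emph{Adaptive Markov Control Processes}. Springer, 1989.

\bibitem[KS02]{KS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.

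\bibitem[KB82]{KB} P.~R. Kumar and A.~Becker. A new family of optimal adaptive controllers for Markov chains. \emph{IEEE Trans. Automat. Control}, 27, 1982.

\bibitem[Lai87]{Lai} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.}, 15, 1987.

\bibitem[Ran26]{Ran} A.~Rantzer. Minimax optimal dual control -- the single input case. arXiv:2604.18550, 2026.

\bibitem[SWZ26]{SWZ} M.~Song, Y.~Wang, and E.~Zhou. Evolving robustness--exploration trade-off in online reinforcement learning. arXiv:2605.24345, 2026.

\end{thebibliography}}

\end{document}
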